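# Counting the roots of rectangular sections of band operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindner and Schmidt approximate the pseudospectra of a band operator $A$ by factorizing windows of $n$ consecutive columns of $A-\lambda$ and computing the smallest singular value of the triangular factor $R(\lambda)$. We study the determinant of that factor. A window is rectangular and generally has no eigenvalues, but $\frac1{2\pi}\Delta\log|\det R|$ is a positive measure of mass $n$, which we regard as $n$ roots.

Write $A$ in block-tridiagonal form with $b\times b$ blocks, let $a$ be the sum of the norms of the two off-diagonals, and let the window consist of $N=n/b$ blocks. For $0<\varepsilon\le a$, we prove that fewer than $38ab/\varepsilon$ roots lie outside the $\varepsilon$-pseudospectrum of the window, formed with both $A$ and $A^*$. The bound is independent of $n$ and sharp up to the constant. It follows that *every* window supports a left or right approximate eigenvector with residual at most $38a/N$. With an extra factor of order $1+\log(a/\varepsilon)$, the count also bounds the expected spectral pollution of finite sections with Gaussian boundary conditions. The first two results fail if the adjoint is omitted, and the residual bound fails for operator-valued entries.

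*Keywords:* band operator, rectangular pseudospectrum, QR factorization, spectral pollution.

## 1 Introduction, Notation and Main Results

**Band operators and their windows.** A band operator on $\ell^2(\mathbb Z)$ becomes tridiagonal when its entries are grouped into blocks of a size $b$ not smaller than the bandwidth. So let $A=(A_{ij})$ be a bounded tridiagonal operator on $\ell^2(\mathbb Z,\mathbb C^b)$, and put
$$a:=\sup_j\|A_{j+1,j}\|+\sup_j\|A_{j-1,j}\|.$$
For an interval $J\subset\mathbb Z$ of $N$ points, let $J^+$ be $J$ together with its two neighbours. We write $E_J$ for the space of sequences supported in $J$, $P_J$ for the orthogonal projection onto it, and $n:=Nb$ for its dimension. The *window* at $J$ is the $(n+2b)\times n$ matrix
$$C_J(\lambda):=(A-\lambda)|_{E_J}:E_J\to E_{J^+}.$$

**Pseudospectra of windows.** With the lower norm $\nu(B):=\inf_{\|x\|=1}\|Bx\|$, put
$$\mu_J(\lambda):=\min\big\{\nu\big((A-\lambda)|_{E_J}\big),\ \nu\big((A-\lambda)^*|_{E_J}\big)\big\},\qquad \Gamma_\varepsilon(J):=\{\lambda:\mu_J(\lambda)<\varepsilon\}.$$
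Chandler-Wilde, Chonchaiya and Lindner [4] proved that the pseudospectrum $\operatorname{spec}_\varepsilon A=\{\lambda:\|(A-\lambda)^{-1}\|>1/\varepsilon\}$ satisfies
$$\bigcup_{|J|=N}\Gamma_\varepsilon(J)\ \subset\ \operatorname{spec}_\varepsilon A\ \subset\ \bigcup_{|J|=N}\Gamma_{\varepsilon+\delta}(J),\qquad \delta=2a\sin\frac{\pi}{2N+2}.\tag{1}$$
Lindner and Schmidt [9] evaluate these sets by reducing each $C_J(\lambda)$, with recycled Givens rotations, to an $n\times n$ triangular matrix $R_J(\lambda)$. A second run treats the adjoint.

**The roots of a window.** For a square matrix, the determinant of the triangular factor has the modulus of the characteristic polynomial. Its $n$ roots lie in every pseudospectrum. Pseudospectra of rectangular matrices have no such anchor and can be empty [15]. Still, the function
$$u_J(\lambda):=\log|\det R_J(\lambda)|=\tfrac12\log\det\big(C_J(\lambda)^*C_J(\lambda)\big)$$
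is a by-product of the algorithm in [9], and
$$\rho_J:=\frac1{2\pi}\Delta u_J$$
is a positive measure of mass $n$ (Lemma 2.1). In the square case it would count the eigenvalues, so we call it the *root measure*. How many roots can lie outside the pseudospectrum of the window?

**Theorem 1.1.** *For every finite interval $J$ and every $0<\varepsilon\le a$,*
$$\rho_J\big(\mathbb C\setminus\Gamma_\varepsilon(J)\big)<38\,\frac{ab}{\varepsilon}.$$

The length and position of $J$ do not enter, and neither do the diagonal blocks of $A$. Since there are $Nb$ roots in all, the theorem forces $\Gamma_\varepsilon(J)$ to be nonempty once $\varepsilon$ exceeds a fixed multiple of the $\delta$ in (1).

**Corollary 1.2.** *Every interval $J$ of $N$ points satisfies $\min_\lambda\mu_J(\lambda)\le 38a/N$.*

Both bounds are sharp up to the constant (Example 2.4). Although $\rho_J$ is computed from the columns of $A$ alone, both fail if the adjoint is removed from the definition of $\mu_J$ (Example 3.3).

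**Square sections.** For $N\ge2$, close the window $J=\{1,\dots,N\}$ by $2b$ random boundary conditions:
$$(Ax)_j=\lambda x_j\quad(j\in J),\qquad G\,(x_0,x_1,x_N,x_{N+1})^{\mathsf T}=0.\tag{2}$$
Here $G$ is a $2b\times4b$ *Gaussian matrix*, meaning that its entries are independent standard complex Gaussians. Almost surely $x_0$ and $x_{N+1}$ can be eliminated. Then (2) is the eigenvalue problem of an $n\times n$ matrix that differs from the usual finite section only in its four corner blocks.

**Theorem 1.3.** *For $0<\varepsilon\le a$, the expected number of eigenvalues of (2) outside $\Gamma_\varepsilon(J)$, counted with algebraic multiplicity, is at most*
$$27\,\frac{ab}{\varepsilon}\Big(6+\log\frac a\varepsilon\Big).$$
*In particular, this bounds the expected number outside $\operatorname{spec}_\varepsilon A$, uniformly in $N$.*

**Operator entries.** The inclusions (1) remain true when the entries $A_{ij}$ are operators, and Corollary 1.2 does not mention $b$. Nevertheless, the corollary has no version for operator entries.

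**Theorem 1.4.** *Let $Y$ be a separable infinite-dimensional Hilbert space. There is $c>0$ such that, for every $N$, some bounded tridiagonal operator on $\ell^2(\mathbb Z,Y)$ with $a\le1$ has $\mu_{\{1,\dots,N\}}(\lambda)\ge c$ for all $\lambda\in\mathbb C$.*

**Existing results.** By (1), there are windows for which $\min_\lambda\mu_J$ is at most of order $a/N$. Their position is unknown, because it comes from averaging over all translates. The extensions to groups and metric spaces [5, 10, 14] likewise concern the whole family of patches. For self-adjoint $A$, a prescribed window can be handled by cutting off an orthonormal eigenbasis of the finite section. In the non-normal case, all eigenvectors of that section may be concentrated at its ends.

Eigenvalue distributions and outliers of randomly perturbed sections have been studied in detail for Toeplitz and twisted Toeplitz matrices [1, 3, 11, 13]. Those works treat other kinds of perturbation and give finer information by using the symbol. Theorem 1.3 makes no assumption on how the entries vary along the diagonals.

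**What is new here?** Our two descriptions of $\rho_J$ are instances of classical ideas: expected zeros of random analytic functions [8], and the curvature of a bundle of kernels [7]. The second bounds the density of $\rho_J$ outside $\Gamma_\varepsilon(J)$ by $2b/(\pi\varepsilon^2)$. This is an area estimate in the spirit of Berger and Shaw [2], and it only leads to the order $\varepsilon^{-2}$. Our cut-off estimates are also of a standard kind [4, 6].

The new step is Lemma 3.2. Outside the pseudospectrum, it bounds the root density of a window by those of two short windows at its ends and a small multiple of that of the middle. The total masses of these densities are known, so we can integrate without knowing anything about the shape of the pseudospectrum. We have not optimized the constants, and we do not know whether the logarithm in Theorem 1.3 is necessary.

**Contents of the paper.** Section 2 describes the root measure. Section 3 proves Theorem 1.1 and Corollary 1.2. Section 4 treats random boundary conditions and operator entries.

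## 2 From triangular factors to roots

We include weights, which are needed for Theorem 1.3. A *weight* is a function $\sigma:J^+\to(0,1]$, acting on $E_{J^+}$ by multiplication. Put
$$u_J^\sigma:=\tfrac12\log\det(C_J^*\sigma^{-2}C_J),\qquad \rho_J^\sigma:=\frac1{2\pi}\Delta u_J^\sigma,$$
with the Laplacian taken in the sense of distributions. We omit the superscript when $\sigma=1$.

### 2.1 The roots as mean eigenvalues

Let $J^\partial:=J^+\setminus J$. The finite section is $T:=P_JA|_{E_J}$, and the remaining rows of the window form $F:=P_{J^\partial}A|_{E_J}$. For a Gaussian matrix $G:\mathbb C^{2b}\to E_{J^+}$, define
$$T^\sigma:=T-(P_J\sigma G)(P_{J^\partial}\sigma G)^{-1}F.\tag{3}$$

**Lemma 2.1.** *The measure $\rho_J^\sigma$ is the expected eigenvalue counting measure of $T^\sigma$. In particular, it is positive and has mass $n$.*

**Proof.** Let $\lambda\notin\operatorname{spec}T$, so that $C_J(\lambda)$ is injective. Let the columns of $V$ be an orthonormal basis of the orthogonal complement of the range of $\sigma^{-1}C_J(\lambda)$. Compute $|\det[\,C_J(\lambda)\ \ \sigma G\,]|$ once by a Schur complement and once by a QR factorization of $\sigma^{-1}C_J(\lambda)$. This gives
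$$|\det(P_{J^\partial}\sigma G)|\ |\det(T^\sigma-\lambda)|=\det\sigma\cdot e^{u_J^\sigma(\lambda)}\,|\det(V^*G)|.$$
The matrix $V^*G$ is Gaussian, so $\log|\det(V^*G)|$ is integrable and its law does not depend on $\lambda$. Hence
$$\mathbb E\log|\det(T^\sigma-\lambda)|=u_J^\sigma(\lambda)+\text{const}.$$

The function $u_J^\sigma$ is locally bounded above and is at least $\log|\det(T-\lambda)|$, so it is locally integrable. The determinant identity therefore justifies Fubini's theorem when we test against the Laplacian of a smooth, compactly supported function. Applying $\frac1{2\pi}\Delta$ proves the claim. ∎

### 2.2 The density of the roots

Suppose that $C_J(\lambda)$ is injective. Put $D:=(A-\lambda)^*$, so that $C_J^*=P_JD|_{E_{J^+}}$, and let
$$K_J:=\ker C_J^*=\{v\in E_{J^+}:(Dv)_j=0\text{ for all }j\in J\}.$$
For $v\in K_J$, let $\Phi_J^\sigma v$ be the solution $y\in E_{J^+}$ of
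$$(Dy)_j=v_j\qquad(j\in J)$$
that minimizes $\|\sigma y\|$. This defines a linear map $\Phi_J^\sigma:K_J\to E_{J^+}$.

**Lemma 2.2.** *On the open set where $C_J(\lambda)$ is injective, $\rho_J^\sigma$ has the density*
$$r_J^\sigma(\lambda)=\frac1\pi\|\Phi_J^\sigma\|_{\rm HS}^2,$$
*where the Hilbert–Schmidt norm refers to the norm $\|\sigma\,\cdot\,\|$ on both spaces.*

**Proof.** Write $B:=\sigma^{-1}C_J(\lambda)=B_0-\lambda B_1$ and $H:=B^*B$. The orthogonal projection onto $\ker B^*=\sigma K_J$ is $\Pi:=\mathrm{id}-BH^{-1}B^*$. Since $\Delta=4\partial\bar\partial$,
$$\pi r_J^\sigma=\partial\bar\partial\log\det H=\operatorname{tr}\big(H^{-1}B_1^*B_1-H^{-1}B_1^*BH^{-1}B^*B_1\big)=\operatorname{tr}\big(H^{-1}B_1^*\Pi B_1\big).$$
Choose $v_k\in K_J$ such that the $\sigma v_k$ form an orthonormal basis of $\sigma K_J$. As $B_1^*\sigma v_k=P_Jv_k$, the trace equals $\sum_k\langle H^{-1}P_Jv_k,P_Jv_k\rangle$. Finally,
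$$\langle H^{-1}f,f\rangle=\min\{\|z\|^2:B^*z=f\}=\min\{\|\sigma y\|^2:C_J^*y=f\}.\qquad∎$$

The next observation is not needed later. It shows that the roots are shared among separated parts of the spectrum as one would expect of eigenvalues.

**Proposition 2.3.** *Let $\Omega$ be a bounded domain whose smooth boundary misses $\operatorname{spec}A$, and let $\mathcal P$ be the Riesz projection of $A$ for $\Omega$. Then*
$$\big|\rho_J(\Omega)-\operatorname{tr}(P_J\mathcal PP_J)\big|\le\frac b\pi\int_{\partial\Omega}\|(A-\lambda)^{-1}\|\,|d\lambda|.$$

**Proof.** Use the notation of the previous proof with $\sigma=1$. By Green's formula,
$$\rho_J(\Omega)=\frac1{2\pi i}\int_{\partial\Omega}\partial\log\det H\,d\lambda=-\frac1{2\pi i}\int_{\partial\Omega}\operatorname{tr}\big(H^{-1}C_J^*|_{E_J}\big)\,d\lambda.$$
The matrix $X:=P_J(A-\lambda)^{-1}|_{E_{J^+}}$ is a left inverse of $C_J$, so $H^{-1}C_J^*=X-X\Pi$. The term $X$ contributes $\operatorname{tr}(P_J\mathcal PP_J)$. The term $X\Pi$ has rank at most $2b$ and norm at most $\|(A-\lambda)^{-1}\|$. ∎

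**Example 2.4.** Let $A$ be the block shift $(Ax)_j=x_{j-1}$, so that $a=1$. The Cauchy–Binet formula gives
$$u_J(\lambda)=\frac b2\log\sum_{j=0}^N|\lambda|^{2j}.$$
Hence, for $t>1$,
$$\rho_J(\{|\lambda|\ge t\})=b\,\frac{\sum_{j=0}^N(N-j)t^{2j}}{\sum_{j=0}^Nt^{2j}}\ \longrightarrow\ \frac b{t^2-1}\qquad(N\to\infty).$$
For $t=1+\varepsilon\le2$, this set misses $\operatorname{spec}_\varepsilon A$ and the limit is at least $b/(3\varepsilon)$. Moreover,
$$\mu_J(\lambda)^2=1+|\lambda|^2-2|\lambda|\cos\frac\pi{N+1},\qquad\text{so}\qquad\min_\lambda\mu_J(\lambda)=\sin\frac\pi{N+1}.$$
Thus the orders in Theorem 1.1 and Corollary 1.2 cannot be improved. □

## 3 The Counting Argument

**Preliminaries.** Fix $0<\varepsilon\le a$, take $J=\{1,\dots,N\}$, and put
$$\ell:=\lceil4a/\varepsilon\rceil,\qquad \Lambda:=\mathbb C\setminus\Gamma_\varepsilon(J),\qquad J_m:=\{m\ell+1,\dots,N-m\ell\}.$$
For a subinterval $I\subset J$ we have $\mu_I\ge\mu_J$. So Lemma 2.2 applies on $\Lambda$ to all subintervals. The restriction $P_{I^+}$ maps $K_J$ into $K_I$.

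For a scalar function $\chi$ on $\mathbb Z$, the commutator with $D=(A-\lambda)^*$ is
$$([D,\chi]y)_j=\sum_{i=j\pm1}D_{ji}\,\big(\chi(i)-\chi(j)\big)\,y_i.\tag{4}$$
In particular, $\|[D,\chi]\|\le a\sup_j|\chi(j+1)-\chi(j)|$.

The inequality $\mu_J(\lambda)\ge\varepsilon$ contains two lower bounds. Step 1 uses the one for $(A-\lambda)^*$, and Step 2 uses the one for $A-\lambda$.

**Step 1: The kernel is concentrated at the ends.**

**Lemma 3.1.** *If $\lambda\in\Lambda$, $v\in K_J$ and $J_m\ne\emptyset$, then $\|P_{J_m^+}v\|\le4^{-m}\|v\|$.*

**Proof.** The function $\psi(j):=\min\{1,\operatorname{dist}(j,\mathbb Z\setminus J)/\ell\}$ vanishes outside $J$ and equals $1$ on $J_1^+$. Thus $\psi v\in E_J$ and $\psi Dv=0$. Consequently,
$$\varepsilon\|P_{J_1^+}v\|\le\varepsilon\|\psi v\|\le\|D\psi v\|=\|[D,\psi]v\|\le\frac a\ell\|v\|\le\frac\varepsilon4\|v\|.$$
Repeat the argument with $J_1,J_2,\dots$ in place of $J$. ∎

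**Step 2: Gluing three windows.** Let $m\ge1$ and $N\ge2(m+1)\ell-1$. We cover $J$ by
$$L:=\{1,\dots,(m+1)\ell-1\},\qquad M:=J_m,\qquad L':=N+1-L.$$
Given a weight $\sigma$ on $J^+$, let $\tau$ be the weight that equals $1$ on $M^+$ and $\sigma$ elsewhere. For $I\in\{L,M,L'\}$, put
$$\eta_I:=\max_{0\ne v\in K_J}\frac{\|\tau P_{I^+}v\|}{\|\sigma v\|}.$$

**Lemma 3.2.** *At every $\lambda\in\Lambda$,*
$$r_J^\sigma\le1.84\,\big(\eta_L^2\,r_L^\tau+\eta_M^2\,r_M+\eta_{L'}^2\,r_{L'}^\tau\big).$$

**Proof.** Put $\chi_M(j):=\min\{1,\operatorname{dist}(j,\mathbb Z\setminus M)/\ell\}$. Let $\chi_L$ equal $1-\chi_M$ for $j\le(m+1)\ell$ and $0$ otherwise, and let $\chi_{L'}:=1-\chi_L-\chi_M$. This nonnegative partition of unity has two properties:

- Each $\chi_I$ vanishes on $J\setminus I$.
- Between two neighbouring points, at most two of the functions change, each by at most $1/\ell$. They change only if both points belong to $M^+$.

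Given $v\in K_J$, solve the equation on each of the three windows and combine the solutions:
$$y_I:=\Phi_I^\tau P_{I^+}v,\qquad y:=\sum_I\chi_Iy_I,\qquad \Theta^2:=\sum_I\|\tau y_I\|^2.$$
By convexity and $\sigma\le\tau$, we have $\|\sigma y\|\le\Theta$. Since $(Dy_I)_j=v_j$ for $j\in I$, the first property gives
$$P_JDy=P_Jv+P_Je,\qquad e:=\sum_I[D,\chi_I]y_I.$$
For neighbours $i$ and $j$, the second property gives
$$\Big\|\sum_I\big(\chi_I(i)-\chi_I(j)\big)(y_I)_i\Big\|^2\le\frac2{\ell^2}\sum_I\|\tau(i)(y_I)_i\|^2.$$
By (4), therefore, $\|e\|\le\sqrt2\,a\Theta/\ell\le\sqrt2\,\varepsilon\Theta/4$.

Because $\nu(C_J(\lambda))\ge\varepsilon$, the matrix $C_J^*$ has a right inverse of norm at most $1/\varepsilon$. So there is $z\in E_{J^+}$ with
$$P_JDz=P_Je,\qquad \|\sigma z\|\le\|z\|\le\sqrt2\,\Theta/4.$$
Now $y-z$ is admissible in the definition of $\Phi_J^\sigma v$, whence
$$\|\sigma\Phi_J^\sigma v\|^2\le\Big(1+\frac{\sqrt2}4\Big)^2\Theta^2\le1.84\sum_I\|\tau\Phi_I^\tau P_{I^+}v\|^2.$$

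Sum over a basis of $K_J$ that is orthonormal for $\|\sigma\,\cdot\,\|$. In the respective weighted norms,
$$\|\Phi_I^\tau P_{I^+}|_{K_J}\|_{\rm HS}\le\eta_I\|\Phi_I^\tau\|_{\rm HS}.$$
Lemma 2.2 finishes the proof, since $r_M^\tau=r_M$. ∎

**Step 3: Integration.**

**Proof of Theorem 1.1.** We show by induction on $N$ that
$$\rho_J(\Lambda)\le2.1\,(4\ell-2)\,b.\tag{5}$$
For $N\le4\ell-2$, this follows from $\rho_J(\mathbb C)=Nb$.

For larger $N$, apply Lemma 3.2 with $m=1$ and $\sigma=\tau=1$. Clearly $\eta_L,\eta_{L'}\le1$, and $\eta_M\le\frac14$ by Lemma 3.1. The measures $\rho_L$ and $\rho_{L'}$ each have total mass $(2\ell-1)b$. Integrating over $\Lambda$ gives
$$\rho_J(\Lambda)\le1.84\,\Big((4\ell-2)b+\frac1{16}\rho_M(\Lambda)\Big).$$
The interval $M$ is shorter than $J$, and $\Lambda\subset\mathbb C\setminus\Gamma_\varepsilon(M)$, so the induction hypothesis applies to $\rho_M(\Lambda)$. Since $1.84\,(1+2.1/16)<2.1$, we obtain (5).

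Finally, $4\ell-2\le16a/\varepsilon+2\le18a/\varepsilon$ and $2.1\cdot18<38$. ∎

**Proof of Corollary 1.2.** If $x$ is a unit eigenvector of the finite section $T$ with eigenvalue $\lambda$, then $\|C_J(\lambda)x\|=\|Fx\|\le a$. This settles the cases $N\le38$ and $a=0$. Otherwise take $\varepsilon=38a/N$. Theorem 1.1 gives $\rho_J(\Lambda)<Nb=\rho_J(\mathbb C)$, so $\Gamma_\varepsilon(J)$ is nonempty. ∎

**Example 3.3.** Let $b=1$, and take the familiar truncated creation operator $Ae_j=w_je_{j+1}$, with $w_j=\sqrt{j/N}$ on $J$ and $w_j=0$ elsewhere. Then $a=1$. For all $x\in E_J$ and $\lambda\in\mathbb C$,
$$\|(A-\lambda)x\|^2=\|(A-\lambda)^*x\|^2+\frac1N\|x\|^2.$$
For $\varepsilon=N^{-1/2}$, the set $\{\lambda:\nu(C_J(\lambda))<\varepsilon\}$ is therefore empty, and all $N=\varepsilon^{-2}$ roots lie outside it. So neither Theorem 1.1 nor Corollary 1.2 holds without the adjoint. □

**Unequal blocks.** The proofs of Theorem 1.1 and Corollary 1.2 also work for finite blocks of different sizes. In Lemma 2.1, $G$ then has $\dim E_{J^\partial}$ columns. Afterwards the sizes enter only through $\rho_I(\mathbb C)=\dim E_I\le|I|\,b$, where $b$ is the largest block size in $J$. The corollary becomes
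$$\min_\lambda\mu_J(\lambda)\le\frac{38ab}{\dim E_J}.$$
For example, let $A$ be a bounded nearest-neighbour operator on $\ell^2(\mathbb Z^s)$, and take concentric cubical shells as blocks, so that $a\le2\|A\|$. Then every cube of side $2k+1\ge3$ supports a left or right approximate eigenvector with residual at most $76s\|A\|/k$.

## 4 Applications and Limits

### 4.1 Finite sections with random boundary conditions

By Lemma 2.1, Theorem 1.1 already counts the outliers of the random matrix (3) with $\sigma=1$. A uniformly chosen eigenvalue of that matrix lies in $\Gamma_\varepsilon(J)$ with probability greater than $1-38a/(\varepsilon N)$. This provides a starting point of the kind that the curve tracing in [9] requires. To confine the randomness to the corners, we let the weight tend to zero in the interior.

**Proof of Theorem 1.3.** Keep the notation of Section 3. Let $S:=\{0,1,N,N+1\}$, and let $\sigma$ equal $1$ on $S$ and $t\in(0,1]$ elsewhere. Let $m\ge1$ be the least integer with $4^m\ge2a/\varepsilon$. We claim that
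$$\rho_J^\sigma(\Lambda)\le1.84\,\Big(4(m+1)\ell\,b+38\frac{ab}\varepsilon\Big).\tag{6}$$
If $N<2(m+1)\ell-1$, the total mass $Nb$ already satisfies this bound. So assume that $N\ge2(m+1)\ell-1$.

For $\lambda\in\Lambda$ and $v\in K_J$, formula (4) with the indicator function of $J$ gives
$$\varepsilon\|P_Jv\|\le\|DP_Jv\|=\|[D,P_J]v\|\le a\|P_Sv\|.$$
Hence $\|v\|\le(2a/\varepsilon)\|\sigma v\|$. Lemma 3.1 and the choice of $m$ now show that
$$\|P_{M^+}v\|\le\|\sigma v\|,\qquad \|\tau v\|^2\le\|\sigma v\|^2+\|P_{M^+}v\|^2\le2\|\sigma v\|^2.$$
Thus $\eta_M\le1$ and $\eta_L^2,\eta_{L'}^2\le2$. Integrate Lemma 3.2 over $\Lambda$, using the total masses for $L$ and $L'$ and Theorem 1.1 for $M$. This proves (6).

Since $\ell\le5a/\varepsilon$ and $m+1\le2.5+0.73\log(a/\varepsilon)$, the right-hand side of (6) is at most the bound stated in the theorem. It does not depend on $t$.

As $t\to0$, the matrices (3) converge almost surely to
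$$T^\circ:=T-(P_{J\cap S}G)(P_{J^\partial}G)^{-1}F.$$
The number of eigenvalues in an open set is lower semicontinuous in the matrix. Apply Lemma 2.1 and Fatou's lemma to the open set $\{\mu_J>\varepsilon'\}\supset\Lambda$, where $\varepsilon'<\varepsilon$, and then let $\varepsilon'\to\varepsilon$. This gives the stated bound for $T^\circ$.

The transpose of $T^\circ$ is the matrix of problem (2) for $A^{\mathsf T}$, with the boundary condition $(P_SG)^{\mathsf T}x=0$. Transposing $A$ changes neither $a$ nor $\mu_J$. Applying the argument to $A^{\mathsf T}$ therefore completes the proof. ∎

### 4.2 Tridiagonal operators with operator entries

Theorem 1.1 implies Corollary 1.2 because the ends of a window hold only a small part of its dimension. For a counterexample we use blocks whose dimensions grow exponentially. We first construct a pencil from a fractional Hardy inequality. We then turn the pencil into an operator by means of a large $2\times2$ anti-diagonal block, a device resembling Shargorodsky's examples with constant resolvent norm [12].

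**Proof of Theorem 1.4.**

**Step 1: A Hardy inequality.** Work in $L^2([0,1]^2)$, with complex coordinate $z$. Let $V_j$ be the space of functions that are constant on the dyadic squares of side $2^{-j}$, and put $V_{-1}:=\{0\}$. Let $\Pi_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$, and put $W:=\sum_{j\ge0}2^{j/2}\Pi_j$. We claim that there is $C_0\ge1$ such that, for all $f$ and $\zeta\in\mathbb C$,
$$\int\frac{|f|^2}{|z-\zeta|}\le C_0\|Wf\|^2.\tag{7}$$

Let $B_k:=\{z\in[0,1]^2:|z-\zeta|\le2^{-k}\}$. Its area is at most $4^{1-k}$, and $\|\Pi_jf\|_\infty\le2^j\|\Pi_jf\|$. Therefore
$$2^{k/2}\|f\|_{L^2(B_k)}\le2^{k/2}\sum_j2\min\{1,2^{j-k}\}\|\Pi_jf\|=2\sum_j2^{-|j-k|/2}\|W\Pi_jf\|.$$
Since $|z-\zeta|^{-1}\le1+2\sum_{k\ge0}2^k\mathbf 1_{B_k}(z)$, Young's convolution inequality gives (7).

Let $x$ be a dyadic step function. Apply (7) to $(z-\zeta)Wx$ and to $W^{-1}x$. By Cauchy–Schwarz,
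$$\|x\|^2=\langle Wx,W^{-1}x\rangle\le\int\frac{|(z-\zeta)Wx|\ |W^{-1}x|}{|z-\zeta|}\le C_0\,\|W(z-\zeta)Wx\|\,\|x\|.\tag{8}$$
The same holds with $\bar z$ in place of $z$.

**Step 2: A tridiagonal pencil.** Consider the blocks $Z_{ij}:=2^{(i+j)/2}\Pi_iz\Pi_j$ of $WzW$. For $i>j$, choose $z_i\in V_{i-1}$ with $\|z-z_i\|_\infty\le2^{1-i}$. Then $\Pi_iz_i\Pi_j=0$. Together with the adjoint argument, this shows that
$$\|Z_{ij}\|\le2\cdot2^{-|i-j|/2}\qquad(i\ne j).\tag{9}$$
Put $c_0:=1/(2C_0)$, and fix $p\in\mathbb N$ with $4\sum_{k>p}2^{-k/2}\le c_0$. Let
$$X_j:=V_{jp-1}\ominus V_{(j-1)p-1},\qquad X:=X_1\oplus\dots\oplus X_{N+1}.$$

Let $Z$ be the operator on $X$ that keeps the blocks $Z_{ij}$ with $|i-j|\le p$ and discards the others. It is tridiagonal with respect to the $X_j$, and by (9) its off-diagonal blocks have norm less than $5$. The operator $Q:=W^2|_X$ is block diagonal, with $1\le Q\le q:=2^{(N+1)p}$.

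By (9), the discarded blocks form an operator of norm at most $c_0$. So (8) gives
$$\|(Z-\zeta Q)x\|\ge c_0\|x\|,\qquad\|(Z^*-\zeta Q)x\|\ge c_0\|x\|\tag{10}$$
for all $\zeta\in\mathbb C$ and all $x\in X':=X_1\oplus\dots\oplus X_N$.

**Step 3: From the pencil to an operator.** Put $\beta:=2q^2(1+\|Z\|)$ and
$$A_0:=\begin{pmatrix}0&\beta Q^{-1}\\ Z&0\end{pmatrix}\quad\text{on }X\oplus X.$$
This operator is tridiagonal with respect to the spaces $X_j\oplus X_j$, with $a<10$.

Let $x,y\in X'$, and write $(f,g):=(A_0-\lambda)(x,y)$ and $r:=\|f\|+\|g\|$. Then
$$y=\beta^{-1}Q(f+\lambda x),\qquad(Z-\lambda^2\beta^{-1}Q)\,x=g+\lambda\beta^{-1}Qf.\tag{11}$$

If $|\lambda|\le\beta/q$, then (10) and (11) give $\|x\|\le r/c_0$ and $\|y\|\le r+\|x\|$.

If $|\lambda|>\beta/q$, then $|\lambda|^2/\beta>2(1+\|Z\|)$. The operator $Z-\lambda^2\beta^{-1}Q$ is therefore bounded below by $|\lambda|^2/(2\beta)$, and
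$$\|x\|\le\frac{2\beta}{|\lambda|^2}\|g\|+\frac{2q}{|\lambda|}\|f\|\le r,\qquad\|y\|=\frac{\|Zx-g\|}{|\lambda|}\le r+\|x\|.$$

In both cases $\|x\|+\|y\|\le3r/c_0$. So $A_0-\lambda$ is bounded below on $X'\oplus X'$ by $c_0/5$, for every $\lambda$. After the two components are exchanged, $A_0^*$ has the same form with $Z^*$ in place of $Z$. It therefore satisfies the same bound.

Tensor $A_0/10$ with the identity on $Y$, identify each $(X_j\oplus X_j)\otimes Y$ with $Y$, and extend by zero to $\ell^2(\mathbb Z,Y)$. The resulting operator has $a\le1$ and $\mu_{\{1,\dots,N\}}\ge c_0/50$ on all of $\mathbb C$. ∎
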